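# TRANSFER OF TAIL INFORMATION WHEN THE LOCATION AND SCALE FUNCTIONS ARE ROUGH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=m(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is independent of $X\in\mathbb R^d$ and $Y$ is right censored. Suppose that every covariate value reveals the lower part of the error distribution, and that a known region of light censoring reveals more. The joint distribution of $(X,Y)$ can then be continued past the end of follow-up. We ask how accurately $m$, $\sigma$ and the error distribution must be known for this continuation to have the parametric rate.

Let independent preliminary fits of these three functions have a polynomially small uniform error $\delta$, and let a fit of the censoring distribution have error $\rho$. For unknown error distribution functions with $r$ derivatives that satisfy a nondegeneracy condition, we show that the minimax rate, in the worst case over the fits, is $n^{-1/2}+\delta^r+\delta\rho$. For a given smooth error distribution, the exponent is instead the least order of a differential equation, of a specified form, that holds in the lower part and fails in the transferred part. An i.i.d. representation and weak convergence are also obtained.

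As a consequence, for smooth analytic error distributions, regular designs and censoring independent of the covariate, root-$n$ transfer is possible for every Hölder exponent of $m$ and $\sigma$ and in every dimension. This holds even in classes where the error distribution itself cannot be estimated at that rate.

*Key words and phrases.* Asymptotic representation, bivariate distribution, higher order orthogonality, minimax rate, nonparametric regression residuals, right censoring.

## 1. Introduction.

Consider the model

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}$$

where $X\in\mathbb R^d$, and the error $\varepsilon$, with distribution function $F_e$, is independent of $(X,C)$. Here $C$ is a censoring variable, and we observe $X$, $Z=Y\wedge C$ and $\Delta=I(Y\le C)$.

Van Keilegom and Akritas (1999) noticed that (1.1) carries tail information from covariate values with light censoring to those with heavy censoring. They estimate $m$ and $\sigma$, estimate $F_e$ from the censored residuals, and substitute all three in

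$$P(X\le x,\,Y\le y)=E\Big[I(X\le x)\,F_e\Big(\frac{y-m(X)}{\sigma(X)}\Big)\Big]. \tag{1.2}$$

For $d=1$ and twice differentiable $m$ and $\sigma$, they prove that the estimator of $F_e$ is root-$n$ consistent. They deduce the same for (1.2), truncated where the information from the light region ends.

This paper asks whether the first of these results is needed for the second. Can the tail be transferred at the rate $n^{-1/2}$ when $m$ and $\sigma$ are so rough, or $d$ so large, that the error distribution cannot be estimated at that rate?

Earlier work suggests that it cannot. Root-$n$ results for residual distributions with several covariates require smoothness that grows with $d$, even without censoring [Müller, Schick and Wefelmeyer (2009), Neumeyer and Van Keilegom (2010)]. Inverse probability weighting is unavailable, since beyond follow-up the probability of being observed is zero. Moreover, (1.2) is a nonlinear integral functional of regression functions. For such functionals, first order bias correction turns a preliminary error $\delta$ into $\delta^2$ [Chernozhukov et al. (2018)]. In the standard examples this cannot be improved from knowledge of $\delta$ alone [Balakrishnan, Kennedy and Wasserman (2023)], and no root-$n$ estimator exists below Hölder smoothness $d/4$ [Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)].

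We show that the answer is nevertheless yes, because smoothness of the error distribution can replace smoothness in the covariate. Throughout, the light region is known and a common lower range of errors is observable at every $x$. Our results are as follows.

1. Suppose that $F_e$ has $r$ derivatives and satisfies the nondegeneracy condition (A1). Then independent fits with polynomially small uniform error $\delta$, and a fit of the censoring distribution with error $\rho$, give the rate $n^{-1/2}+\delta^r+\delta\rho$. No term can be improved in general.
2. For a given smooth $F_e$, the exact exponent of $\delta$ is an integer $\kappa(F_e)\ge2$, or infinity, whether or not $F_e$ is known. It is infinite for analytic laws. The familiar exponent 2 occurs precisely when the density obeys a Pearson equation on the common range and violates it in the transferred range.
3. Let the design be regular and the censoring independent of $X$, as in (A4). For smooth $F_e$, root-$n$ transfer is possible for all Hölder exponents and dimensions if and only if $\kappa(F_e)=\infty$. There are classes over which (1.2), suitably truncated, is root-$n$ estimable and $F_e$ is not.

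The method is to look for a linear rule that predicts the tail of a distribution function from its lower part, and that is correct for all small location and scale changes of $F_e$. Being linear, such a rule can be applied to each subject and then averaged, so the errors in the fitted $m$ and $\sigma$ need never be resolved. The difficulty is that the rule must be learned from residuals, whose distribution is a blurred version of $F_e$. We show that the blurring acts on the relevant Taylor coefficients through an invertible triangular matrix. A rule that is correct for the blurred distribution is therefore correct for $F_e$, and no deconvolution is needed.

For known $F_e$, the requirement on the rule is a form of higher order orthogonality [Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018)]. Bonhomme, Jochmans and Weidner (2024) obtain orthogonality of any order, also for average effects, when the conditional likelihood is parametric. Bonhomme, Jochmans, Newey and Weidner (2026) treat moment condition models.

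The closest result is that of Jin, Mackey and Syrgkanis (2025). They obtain errors of order $\delta^r$ for the coefficient in an uncensored partially linear model with independent non-Gaussian treatment noise, using finitely many cumulants of the residuals. In our problem the moments of the error are in general not identified, the scale varies with $x$, and the target depends on the values of the unknown function $F_e$. This is why the smoothness of $F_e$ enters the minimax rate.

The remaining sections are arranged as follows. Section 2 defines the estimator and lists the assumptions. Section 3 contains the main results, Section 4 states the auxiliary results, and Section 5 gives the main proofs. The auxiliary results are proved in Appendices A and B.

## 2. Definitions and assumptions.

Let $\pi(z\mid x)=P(C\ge z\mid X=x)$. We allow $C=-\infty$, which is immediate dropout when $Y$ is a log lifetime. Fix $0<T<T'$ and a known set $R$ of covariate values, the light region. Put $t(x)=T'$ for $x\in R$ and $t(x)=0$ otherwise. Errors up to $t(x)$ will be observable at $x$. Following Van Keilegom and Akritas (1999), we estimate the truncated distribution

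$$F_T(x,y)=P(X\le x,\ Y\le y\wedge T_X),$$

where $x\mapsto T_x$ is a given function.

We start from preliminary fits $\tilde m$, $\tilde\sigma>0$, $\tilde\pi$ and $\tilde F_e=1-\tilde S_e$, where $\tilde F_e$ is a continuous subdistribution function. They may be computed by any method from independent data, and are treated as nonrandom. For $\theta=(a,b)$ write $|\theta|=|a|\vee|b|$ and $g_\theta(s)=s+as+b$. With $z_x(s)=\tilde m(x)+\tilde\sigma(x)s$, the uncensored residual at $x$ has distribution function

$$F_x(s)=P(Y\le z_x(s)\mid X=x)=F_e(g_{\theta(x)}(s)),\qquad \theta(x)=\Big(\frac{\tilde\sigma(x)}{\sigma(x)}-1,\ \frac{\tilde m(x)-m(x)}{\sigma(x)}\Big).$$

Let $F_R$ be the average of $F_x$ over the conditional distribution of $X$ given $X\in R$. This is the blurred error distribution.

With $\tilde E=(Z-\tilde m(X))/\tilde\sigma(X)$, define for $s\le t(X)$

$$U(s)=\tilde F_e(s)+\tilde S_e(s)\Big\{\frac{\Delta I(\tilde E\le s)}{\tilde S_e(\tilde E)\,\tilde\pi(Z\mid X)}-\int_{-\infty}^{s\wedge\tilde E}\frac{d\tilde F_e(v)}{\tilde S_e(v)^2\,\tilde\pi(z_X(v)\mid X)}\Big\}. \tag{2.1}$$

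This is the usual doubly robust substitute for $I(Y\le z_X(s))$; see Rubin and van der Laan (2007). For $\tilde F_e=0$ it is an inverse weighted indicator. When all four fits are replaced by the true functions, we write (2.1) as $F_e(s)+\xi(s)$. Thus $\xi$ is the function in the representation of the conditional Kaplan–Meier estimator, expressed on the scale of the error.

We use two independent samples of size $n$, and mark the second by primes. For $s\le T'$, let $\hat F_R(s)$ be the average of the $U'_j(s)$ with $X'_j\in R$, or zero if there are none.

Let $\mu$ be the probability measure on $(-\infty,0]$ with density $e^s$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$. The error made in predicting $H(u)$ with a weight function $w$ is

$$L_{u,w}H=H(u)-\langle w,H\rangle .$$

For an integer $r\ge2$ let $\Theta_r=\{(i,j)/r:\ i,j\in\{0,1,\dots\},\ i+j<r\}$. Interpolation on this lattice by polynomials of total degree less than $r$ is uniquely solvable. For $0<h\le h_0=\min\{1/6,(T'-T)/(1+T)\}$, define the vector of functions

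$$\Phi[H]=(H\circ g_{h\theta}-H)_{\theta\in\Theta_r}.$$

For $u\le T$ and $\lambda>0$, let $\hat w_u$ minimize

$$|L_{u,w}\Phi[\hat F_R]|_2^2+\lambda^2\|w\|^2 , \tag{2.2}$$

where $|\cdot|_2$ is the Euclidean norm. Explicitly, with $\hat\Phi=\Phi[\hat F_R]$,

$$\hat w_u=\hat\Phi(u)^\top\Big(\int\hat\Phi\hat\Phi^\top d\mu+\lambda^2I\Big)^{-1}\hat\Phi. \tag{2.3}$$

In words, we shift and stretch the residuals of the light region in a few ways, and regress the resulting changes of the tail on those of the lower part. Criterion (2.2) is of the kind used for balancing weights [Hirshberg and Wager (2021)]. The proposed estimator is

$$\hat F_T(x,y)=n^{-1}\sum_{i=1}^nI(X_i\le x)\big\{\hat F_R(\tilde u_i)+\langle\hat w_{\tilde u_i},U_i-\hat F_R\rangle\big\},\qquad \tilde u_i=\frac{y\wedge T_{X_i}-\tilde m(X_i)}{\tilde\sigma(X_i)} . \tag{2.4}$$

The first term in braces is a plug-in estimator of the type based on (1.2). The second corrects it by the observable part of the subject's own history.

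We next describe the error distributions. If $F$ has $r$ continuous derivatives, put

$$\|F\|_r=\max_{1\le j\le r}\Big\{\sup_s(1+|s|)^j|F^{(j)}(s)|+\int(1+|s|)^{j-1}|F^{(j)}(s)|\,ds\Big\}.$$

Call $F$ *smooth* if $\|F\|_r<\infty$ for every $r$. Let $\mathcal D_k$ be the space of operators

$$DF(s)=\sum_{j=1}^k\sum_{i=0}^jd_{ij}\,s^iF^{(j)}(s).$$

The *transfer index* $\kappa(F)$ is the least $k$ for which some $D\in\mathcal D_k$ annihilates $F$ on $(-\infty,0]$ but not on $(-\infty,T]$. If there is no such $k$, then $\kappa(F)=\infty$. The statement $\kappa(F)\ge k$ involves only $k-1$ derivatives.

Let $\Psi_k(s)$ be the vector with entries $s^iF^{(j)}(s)$, $0\le i\le j$, $1\le j<k$, and let $\Gamma_k=\int\Psi_k\Psi_k^\top d\mu$. The null space of $\Gamma_k$ corresponds to the operators that annihilate $F$ on $(-\infty,0]$. Hence $\kappa(F)\ge k$ if and only if $\Psi_k(u)$ is in the range of $\Gamma_k$ for all $u\le T$. In that case, with $\Gamma_k^+$ the Moore–Penrose inverse,

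$$w_u=\Psi_k(u)^\top\Gamma_k^+\Psi_k\quad\text{satisfies}\quad L_{u,w_u}\Psi_k=0,\qquad u\le T. \tag{2.5}$$

We then put $W_k(F)=\sup_{u\le T}\|w_u\|$, which is finite when $\|F\|_k<\infty$. If $\kappa(F)<k$, we put $W_k(F)=\infty$.

REMARK 2.1. If $F(0)>0$, then $\kappa(F)\ge2$. The equations $DF=0$ with $D\in\mathcal D_2$ are Pearson's equations for the density. If $F$ is real analytic, then $\kappa(F)=\infty$ by the identity theorem. This covers the normal, Student, logistic and extreme value laws, all of which are smooth.

For a logistic law every $\Gamma_k$ is nonsingular. Indeed, $F$ extends to a meromorphic function with infinitely many poles, and $DF$ has a pole at each of them that is not a zero of the leading coefficient of $D$. Thus $W_k$ is bounded in a $\|\cdot\|_k$-neighborhood of a logistic law. This fails near a normal law for $k\ge3$, since any smooth alteration of the normal density within $(0,T)$ gives $\kappa=2$.

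In the following assumptions, $B\ge1$ is a constant and $x$ ranges over the support of $X$.

(A1) For integers $2\le k\le r$, $\|F_e\|_r\le B$ and $W_k(F_e)\le B$.

(A2) (i) $P(X\in R)\ge1/B$, $\tilde S_e(T')\ge1/B$ and $T_x\le z_x(T)$.

(ii) $\tilde\pi(z\mid x)\ge1/B$ for real $z\le z_x(t(x))$.

(A3) (i) $|\theta(x)|\le\delta$.

(ii) $|\tilde\pi(z\mid x)-\pi(z\mid x)|\le\rho$ for real $z\le z_x(t(x))$.

(iii) The total variation of $F_x-\tilde F_e$ on $(-\infty,t(x)]$ is at most $\eta$.

These assumptions impose no smoothness in $x$. Section 3.3 replaces (A2) and (A3) by conditions on the model alone. There $0<\beta\le1$, $s_1<s_2<0$ and $0<p_1<p_2<1$ are given, and $|\cdot|$ is the maximum norm.

(A4) (i) $X\in[0,1]^d$, and $v^d/B\le P(|X-x|\le v)\le Bv^d$ for $0<v\le1$.

(ii) $m$ and $\log\sigma$ are bounded in absolute value by $B$, and are Hölder continuous with exponent $\beta$ and constant $B$.

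(iii) $C$ is independent of $(X,\varepsilon)$, with unknown distribution, and $P(C\ge m(x)+\sigma(x)t(x))\ge1/B$. Further, $P(X\in R)\ge1/B$ and $T_x\le m(x)+\sigma(x)T$.

(iv) $F_e(s_i)=p_i$ and $F_e'(s_i)\ge1/B$ for $i=1,2$, and $F_e(T')\le1-1/B$.

The two equalities in (iv) only specify which location and scale functionals are meant.

## 3. Main results.

We treat in turn the estimator (2.4), the lower bounds and the Hölder classes.

### 3.1. *Asymptotics for the estimator $\hat F_T(x,y)$.*

THEOREM 3.1. *Assume* (A1)–(A3). *Let $\delta\le h\le h_0$ and $B\lambda\ge n^{-1/2}+h^r+\eta\rho$. Then*

$$\sup_{x,y}E|\hat F_T(x,y)-F_T(x,y)|\le K(\lambda+h^k),$$

*where $K$ depends only on $r$ and $B$. In particular, $h=\delta$ and $\lambda=n^{-1/2}+\delta^r+\eta\rho$ give a bound of order $n^{-1/2}+\delta^k+\eta\rho$.*

For the representation, let $w_u$ be given by (2.5) with $F=F_e$ and $k=r$. Put $u(v,y)=(y\wedge T_v-m(v))/\sigma(v)$, and let $P_X$ be the distribution of $X$. Define the following functions of an observation $O=(X,Z,\Delta)$:

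$$\varphi^1_{x,y}(O)=I(X\le x)\{F_e(u(X,y))+\langle w_{u(X,y)},\xi\rangle\}-F_T(x,y),$$

$$\varphi^2_{x,y}(O)=\frac{I(X\in R)}{P_X(R)}\int_{v\le x}\{\xi(u(v,y))-\langle w_{u(v,y)},\xi\rangle\}\,dP_X(v).$$

THEOREM 3.2. *Let the model, $R$ and $T_x$ be fixed, and let the fits depend on $n$. Assume* (A1)–(A3) *with $k=r$, and*

$$n^{1/2}(\delta\log n)^r\to0,\qquad \eta+\rho\to0,\qquad n^{1/2}\eta\rho\to0 .$$

*Take $h=n^{-1/(2r)}$ and $\lambda=n^{-1/2}\log n$. Then, uniformly in $x\in\mathbb R^d$ and $y\in\mathbb R$,*

$$\hat F_T(x,y)-F_T(x,y)=n^{-1}\sum_{i=1}^n\{\varphi^1_{x,y}(O_i)+\varphi^2_{x,y}(O'_i)\}+o_P(n^{-1/2}).$$

COROLLARY 3.3. *In the setting of Theorem* 3.2, *$n^{1/2}(\hat F_T-F_T)$ converges weakly in $\ell^\infty(\mathbb R^{d+1})$ to a centered Gaussian process with covariance $E(\varphi^1_{x,y}\varphi^1_{x',y'})+E(\varphi^2_{x,y}\varphi^2_{x',y'})$.*

REMARK 3.1. When $F_e$ is smooth and analytic, any polynomial rate for $\delta$ suffices, provided that $r$ is chosen large enough. When the censoring distribution is estimated at the rate $n^{-1/2}$, the conditions on $\eta$ ask only for an $L_1$-consistent estimator of the error density on $(-\infty,T']$.

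### 3.2. *Optimality of the rate.*

For a class $\mathcal P$ of models, let $\mathcal R_n(\mathcal P)$ be the minimax absolute error risk for estimating $F_T(x,y)$ from the $2n$ observations and the fits. We use the convention $\delta^\infty=0$.

THEOREM 3.4. *Fix $\gamma>0$, and let $0<\delta=\eta\le n^{-\gamma}$ and $0\le\rho\le1/2$. In each of the following cases there exist fits, $R$, $T_x$ and a point $(x,y)$ such that, for all large $B$, the stated relation holds as $n\to\infty$.*

(i) *If $\mathcal P$ consists of all models satisfying* (A1)–(A3) *with $k=r$, then*

$$\mathcal R_n(\mathcal P)\asymp n^{-1/2}+\delta^r+\delta\rho .$$

(ii) *Let $F_0$ be smooth, with $F_0(0)>0$ and $F_0(T')<1$. If $\mathcal P$ consists of all models satisfying* (A2), (A3) *and $F_e=F_0$, then*

$$\mathcal R_n(\mathcal P)\asymp n^{-1/2}+\delta^{\kappa(F_0)}+\delta\rho .$$

*The upper bounds hold for all fits and all $(x,y)$. They are attained by* (2.4), *which uses neither $F_e$ nor its index.*

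### 3.3. *Hölder continuous location and scale functions.*

We call a quantity *root-$n$ estimable* over a class if it has estimators whose errors, multiplied by $n^{1/2}$, are bounded in probability uniformly over the class. For $F_T(x,y)$ the bound is also to be uniform in $(x,y)$.

THEOREM 3.5. (i) *Let $r>1+d/(2\beta)$. Then $F_T(x,y)$ is root-$n$ estimable over the class of all models satisfying* (A4), *and* (A1) *with $k=r$.*

(ii) *If also $\beta<d/8$ and $B$ is large, then for some $u<0$ the value $F_e(u)$ is not root-$n$ estimable over that same class.*

(iii) *Let $F_0$ be smooth, satisfy* (A4)(iv) *and have $\kappa(F_0)<d/(4\beta)$. Then, for large $B$ and suitable $R$ and $T_x$, $F_T(x,y)$ is not root-$n$ estimable over the models satisfying* (A4) *with $F_e=F_0$.*

Parts (i) and (iii) give the following characterization.

COROLLARY 3.6. *Let $F_0$ be smooth and satisfy* (A4)(iv) *for some $B$. Then $F_T(x,y)$ is root-$n$ estimable over the models satisfying* (A4) *with $F_e=F_0$, for every choice of $\beta$, $d$, $B$, $R$ and $T_x$, if and only if $\kappa(F_0)=\infty$.*

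REMARK 3.2. We do not claim that the numerical thresholds in Theorem 3.5 are sharp, or that (2.4) has the smallest asymptotic variance. The constant $W_r(F_e)$ may grow quickly with $r$, so very rough functions may call for very large samples. The estimator need not be monotone.

## 4. Some auxiliary results.

From here on, $K$ denotes a generic constant that does not depend on $n$, $\delta$, $\eta$, $\rho$, $h$ or $\lambda$.

LEMMA 4.1. *For $r\ge1$ and $|\theta|\le1/2$, the function*

$$s\mapsto F(g_\theta(s))-\sum_{j<r}(as+b)^jF^{(j)}(s)/j!$$

*has supremum norm at most $K\|F\|_r|\theta|^r$ and total variation at most $K\|F\|_{r+1}|\theta|^r$.*

LEMMA 4.2. *Assume* (A2) *and* (A3). *On $(-\infty,t(X)]$, the function $U$ is right continuous, with supremum norm and total variation at most $K$. Moreover,*

$$\sup_{s\le t(x)}|E\{U(s)\mid X=x\}-F_x(s)|\le2B\eta\rho,\qquad E\sup_{s\le T'}|\hat F_R(s)-F_R(s)|^2\le K(n^{-1}+\eta^2\rho^2).$$

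The next result allows the blurred distribution $F_R$ to stand in for $F_e$.

PROPOSITION 4.3. *Assume $\|F_e\|_r\le B$ and* (A3)(i), *and let $\delta\le h\le1/6$. Let $L=L_{u,w}$, $\ell=1+\|w\|$ and*

$$[L]=\max\{h^j|L(s^iF_e^{(j)})|:\ 0\le i\le j,\ 1\le j<r\}.$$

*Then*

$$|L\Phi[F_R]|_2\le K([L]+\ell h^r),\qquad [L]\le K(|L\Phi[F_R]|_2+\ell h^r), \tag{4.1}$$

*and for every $x$,*

$$|L(F_R-F_x)|\le K(\delta/h)([L]+\ell h^r). \tag{4.2}$$

Call a collection $\{f_y\}$ of functions of $O$ a *$V$-family* if, for every value of $O$, the map $y\mapsto f_y(O)$ is right continuous with supremum norm and total variation at most $V$. Let $\mathbb P_n$ denote the empirical measure.

LEMMA 4.4. *Let $\{f_y\}$ and $\{f^*_y\}$ be $V$-families. Let $\mathcal G$ be any class of functions of the form $I(X\in Q)(f_y-f^*_{y'})$, with $Q$ a rectangle. Then $\mathcal G$ is Donsker. If $|g|\le M_0$ and $Pg^2<\epsilon^2\le V^2$ for all $g\in\mathcal G$, then, with $\Lambda=\log(4V/\epsilon)$,*

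$$E\sup_{g\in\mathcal G}n^{1/2}|(\mathbb P_n-P)g|\le K(\epsilon\Lambda^{1/2}+M_0\Lambda n^{-1/2}).$$

The lower bounds use priors with matching moments, as in Wang, Brown, Cai and Levine (2008) and Jin, Mackey and Syrgkanis (2025), and a design with gaps, as in Shen, Gao, Witten and Han (2020).

Divide $[0,1]^d$ into cubes of side $1/(3J)$. Discard those whose first coordinates lie between $1/3$ and $2/3$, and shrink each remaining cube by the factor $1/2$ about its center. Take the least $J$ for which the number $N$ of remaining cubes is at least $200n^2$, and let $X$ be uniform on their union. For some $u_0<T$, put

$$R=\{x:x_1>1/2\},\qquad \tilde m=-T'I_R,\qquad \tilde\sigma=1,\qquad \tilde\pi=1/2,\qquad T_x=\tilde m(x)+u_0 .$$

Then $z_x(t(x))=0$ for all $x$. The target is $F_T(x,y)$ at $x=(1/2,1,\dots,1)$ and $y=u_0$, which equals $\int_{R^c}F_v(u_0)\,dP_X(v)$.

On each cube, $\theta(\cdot)$ takes a constant value $\theta$, and $C$ equals $0$ with probability $p$ and $-\infty$ otherwise. A *scenario* specifies $F_e$ and two distributions for $(\theta,p)$, one on $R$ and one off $R$. It generates a random model by drawing $(\theta,p)$ independently for each cube. Let $\bar P$ be the resulting unconditional distribution of one observation, and let $\psi$ be the prior mean of the target.

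LEMMA 4.5. *Suppose that two scenarios satisfy $d_{TV}(\bar P_1,\bar P_2)\le1/(200n)$ and $|\psi_1-\psi_2|\ge n^{-1/2}$. Then every estimator based on $2n$ observations errs by at least $|\psi_1-\psi_2|/4$, with probability at least $1/3$, in some model generated by one of them. The same holds when the target is a value of $F_e$.*

PROPOSITION 4.6. *Assume* (A4) *and $\|F_e\|_2\le B$. Let $0<\gamma<\beta/(2\beta+d)$ and $T<T_1<T'$. From $n$ observations one can construct fits with the following property. For each $\alpha>0$ there is $A$ such that, for large $n$ and uniformly over the models,* (A2) *and* (A3) *hold with probability at least $1-\alpha$, with $T_1$ in place of $T'$ and*

$$\delta=An^{-\gamma},\qquad \rho=An^{-1/2},\qquad \eta=1 .$$

## 5. Proofs of main results.

PROOF OF THEOREM 3.1. Put $e_n=\sup_{s\le T'}|\hat F_R(s)-F_R(s)|+h^r$. By Lemma 4.2, $Ee_n^2\le K\lambda^2$. Since $h\le h_0$, each $g_{h\theta}$ with $\theta\in\Theta_r$ maps $(-\infty,T]$ into $(-\infty,T']$. Hence, for $u\le T$,

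$$|L_{u,w}\Phi[\hat F_R]-L_{u,w}\Phi[F_R]|_2\le K(1+\|w\|)e_n. \tag{5.1}$$

For the weight $w_u$ in (2.5), the terms with $j<k$ in $[L_{u,w_u}]$ vanish, so that $[L_{u,w_u}]\le Kh^k$. Write $\hat L_u=L_{u,\hat w_u}$. Comparing $\hat w_u$ with $w_u$ in (2.2), and using (5.1) and the first inequality of (4.1), we obtain

$$|\hat L_u\Phi[\hat F_R]|_2^2+\lambda^2\|\hat w_u\|^2\le K(h^k+e_n)^2+\lambda^2\|w_u\|^2. \tag{5.2}$$

Let $\ell_n=1+(h^k+e_n)/\lambda$. Then $1+\|\hat w_u\|\le K\ell_n$ and $|\hat L_u\Phi[\hat F_R]|_2\le K\ell_n\lambda$. Now (5.1), the second inequality of (4.1), and (4.2) give

$$[\hat L_u]\le K\ell_n(\lambda+e_n),\qquad |\hat L_u(F_R-F_v)|\le K(\delta/h)\,\ell_n(\lambda+e_n), \tag{5.3}$$

for all $u\le T$ and all covariate values $v$.

Condition on the second sample. By Lemma 4.2,

$$E\{\hat F_R(u)+\langle\hat w_u,U-\hat F_R\rangle\mid X=v\}-F_v(u)=\hat L_u(\hat F_R-F_R)+\hat L_u(F_R-F_v)+O(\ell_n\eta\rho). \tag{5.4}$$

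The conditional bias of (2.4) is therefore at most $K\ell_n(\lambda+e_n)$. Its summands are conditionally i.i.d. and bounded by $K\ell_n$, so its conditional standard deviation is at most $K\ell_n\lambda$. Finally,

$$E\{\ell_n(\lambda+e_n)\}=E\{(\lambda+h^k+e_n)(1+e_n/\lambda)\}\le K(\lambda+h^k).\qquad\square$$

PROOF OF THEOREM 3.2. Now $e_n=O_P(n^{-1/2})$ and $\ell_n=O_P(1)$. All bounds below are uniform in the arguments.

We first show that the weights converge. By (5.2), $\|\hat w_u\|^2\le\|w_u\|^2+O_P(\log^{-2}n)$. By (2.5) and (5.3),

$$\langle w_u-\hat w_u,\Psi_r\rangle=\hat L_u\Psi_r=O_P(\lambda h^{1-r})=O_P(h\log n).$$

The function $w_u$ is a linear combination of the entries of $\Psi_r$ with bounded coefficients. Hence

$$\|\hat w_u-w_u\|^2=\|\hat w_u\|^2-\|w_u\|^2+2\langle w_u-\hat w_u,w_u\rangle=O_P(\log^{-2}n). \tag{5.5}$$

Since $\|F_e\|_r<\infty$, the derivative of $\Psi_r$ is integrable and is $O((1+|s|)^{-1})$. Thus $u\mapsto w_u$ has bounded variation, and $\|w_{g_\theta(u)}-w_u\|\le K|\theta|$ for $|\theta|\le1/2$.

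We next compare $U$ with $\xi$. Letting $n\to\infty$ in (A2) and (A3) shows that $u(x,y)\le T$. It also shows that $1-F_e(s)$ and $\pi(m(x)+\sigma(x)s\mid x)$ are at least $1/B$ for $s\le t(x)$. For large $n$, they are at least $1/(2B)$ for $s\le g_{\theta(x)}(t(x))$. On these ranges $\xi$ has conditional mean zero, and it is a Lipschitz function of $F_e$ apart from at most one bounded jump, located at $\varepsilon$. Therefore

$$E[\{\xi(s)-\xi(s')\}^2\mid X]\le K|F_e(s)-F_e(s')|. \tag{5.6}$$

At $X=x$, replacing $\tilde F_e$ and $\tilde\pi$ in (2.1) by $F_x$ and $\pi$ changes $U$ by $O(\eta+\rho)$. After a change of variable, this gives

$$U(s)-F_R(s)=\xi(g_{\theta(X)}(s))+O(\eta+\rho+\delta). \tag{5.7}$$

For $|\theta|\le\delta$, the interval between $s$ and $g_\theta^{-1}(s)$ has $\mu$-measure at most $K\delta$, whatever $s$ is. Since $\xi$ has bounded variation, Fubini's theorem yields $\|\xi\circ g_{\theta(X)}-\xi\|^2\le K\delta$. Consequently $\|U-\hat F_R-\xi\|=o_P(1)$, uniformly in the observation.

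Let $\hat f_{x,y}$ be the summand in (2.4). Let $\bar f_{x,y}$ be the same expression with $w$ in place of $\hat w$, and let $f_{x,y}=\varphi^1_{x,y}+F_T(x,y)$. With the second sample held fixed,

$$\hat F_T-F_T=(\mathbb P_n-P)f+(\mathbb P_n-P)(\hat f-\bar f)+(\mathbb P_n-P)(\bar f-f)+(P\hat f-F_T).$$

The function $\hat f-\bar f$ is $O_P(1/\log n)$ by (5.5). By (2.3), it is $I(X\le x)$ times a $Kn$-family. The function $\bar f-f$ is $o_P(1)$ by the preceding bounds, and it is $I(X\le x)$ times a $K$-family. Lemma 4.4, applied conditionally, shows that both middle terms are $o_P(n^{-1/2})$.

It remains to treat $P\hat f-F_T$. Since $\delta\log n/h\to0$, (5.3) shows that the last two terms of (5.4) are $o_P(n^{-1/2})$. Write $\tilde u(v,y)=g_{\theta(v)}^{-1}(u(v,y))$. Using also (5.5), we get

$$P\hat f_{x,y}-F_T(x,y)=\int_{v\le x}\{(\hat F_R-F_R)(\tilde u(v,y))-\langle w_{u(v,y)},\hat F_R-F_R\rangle\}\,dP_X(v)+o_P(n^{-1/2}). \tag{5.8}$$

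Consider the functions $I(X\in R)\{U(s)-F_R(s)-\xi(s')\}$ with $s,s'\le T$ and $|F_e(s)-F_e(s')|\le K\delta$. Their means are $O(\eta\rho)$, and their $L_2$-norms tend to zero by (5.6) and (5.7). The proportion of the second sample in $R$ tends to $P_X(R)$. Lemma 4.4 therefore gives, uniformly over such pairs,

$$(\hat F_R-F_R)(s)=A_n(s')+o_P(n^{-1/2}),\qquad A_n=\frac1{nP_X(R)}\sum_{j=1}^nI(X'_j\in R)\,\xi'_j .$$

Substituting this in (5.8) produces $n^{-1}\sum_j\varphi^2_{x,y}(O'_j)$. $\square$

PROOF OF COROLLARY 3.3. By Lemma 4.4, $\{f_{x,y}\}$ is Donsker, and $n^{1/2}A_n$ converges weakly on $(-\infty,T]$ to a centered Gaussian process. The average of the $\varphi^2_{x,y}$ is the image of $A_n$ under a bounded linear map. The two samples are independent, and the result follows. $\square$

PROOF OF THEOREM 3.4. The upper bounds follow from Theorem 3.1. In (ii), use any $r\ge\max\{2,1/(2\gamma)\}$, and $k=\min\{r,\kappa(F_0)\}$.

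For the lower bounds we use the construction of Section 4, with $\tilde F_e=F_0$. In (i), let $F_0$ be logistic and $u_0=T/2$. In (ii) with $\kappa=\kappa(F_0)<\infty$, let $D\in\mathcal D_\kappa$ be an operator as in the definition of the index. Choose $u_0\in(0,T)$ with $DF_0(u_0)\ne0$ and $F_0'(u_0)>0$. This is possible because $F_0'$ cannot vanish identically on an interval where $DF_0\neq0$. If $\kappa=\infty$, take any $u_0<T$ with $F_0'(u_0)>0$.

Let $\delta_0=c\delta$. By Lemma 4.1, all models below satisfy (A3) when the constant $c>0$ is small enough. Unless otherwise stated, $F_e=F_0$, $\theta=0$ and $p=1/2$. It suffices to obtain each term of the rate separately, and a separation smaller than $n^{-1/2}$ is covered by the first step.

*The term $n^{-1/2}$.* Change $P_X(R)$ from $1/2$ to $1/2+n^{-1/2}/10$. The Kullback–Leibler divergence between the two sample distributions is bounded, and the target changes by $F_0(u_0)n^{-1/2}/10$. The two point bound applies.

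*The term $\delta\rho$.* Off $R$, let $\theta=(0,\pm\delta_0)$. In the first scenario, the signs are equally likely. In the second, they have probabilities $(1\pm\rho)/2$, and correspondingly $p=1/\{2(1\pm\rho)\}$. Then $|p-1/2|\le\rho$. In both scenarios each sign occurs together with $C=0$ with probability $1/4$, so $\bar P_1=\bar P_2$. On the other hand,

$$\psi_2-\psi_1=\rho\{F_0(u_0+\delta_0)-F_0(u_0-\delta_0)\}/4\asymp\delta\rho .$$

Lemma 4.5 applies.

*The term $\delta^r$ in* (i). Take an integer $M>r$ with $M\gamma\ge2$, and put $\tau=\delta_0/M$. Let $\nu_+$ and $\nu_-$ be the distributions of $\tau$ times a binomial $(M,1/2)$ variable, conditioned to be even and odd, respectively. Put $A_\pm H(s)=\int H(s+b)\,d\nu_\pm(b)$. These operators commute, and

$$(A_+-A_-)H(s)=2^{1-M}\sum_{j=0}^M(-1)^j\binom MjH(s+j\tau). \tag{5.9}$$

Let $\phi$ be infinitely differentiable and supported in $(-1,1)$, with $\phi(0)=1$. Set

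$$H(s)=F_0(s)+\tau^r\phi\Big(\frac{s-u_0}{\tau}\Big),\qquad F_\pm=A_\pm H .$$

For large $n$, the $F_\pm$ are distribution functions, $\|F_\pm\|_r$ is bounded, and $F_\pm=A_\pm F_0$ on $(-\infty,0]$. Their matrices $\Gamma_r$ converge to that of $F_0$, which is nonsingular by Remark 2.1. Thus (A1) holds for large $B$.

In scenario $\pm$, let $F_e=F_\pm$, and on $R$ let $\theta=(0,b)$ with $b$ drawn from $\nu_\mp$. On $R$, the residual has distribution function $A_+A_-H$ in both scenarios. Off $R$, only $(-\infty,0]$ is observable. There, by (5.9) and Lemma 4.1, $F_+-F_-$ has total variation $O(\delta^M)=O(n^{-2})$. However,

$$F_+(u_0)-F_-(u_0)=2^{1-M}\tau^r+O(\delta^M)\asymp\delta^r .$$

Lemma 4.5 applies again.

*The term $\delta^\kappa$ in* (ii). Take $M>\kappa$ with $M\gamma\ge2$. Let $d_{ij}$ be the coefficients of $D$, with $d_{ij}=0$ for $j=0$ and for $j>\kappa$. By unique interpolation there is a signed measure $\nu$ on $\Theta_M$ such that

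$$\int a^ib^{j-i}\,d\nu=i!\,(j-i)!\,d_{ij}\,\delta_0^{\kappa-j},\qquad 0\le i\le j<M .$$

It has total mass zero, and its weights are bounded uniformly in $\delta_0\le1$. Hence, for a small fixed $c_1>0$, the uniform distribution on $\Theta_M$ plus or minus $c_1\nu$ is a probability measure. Let $\Pi_\pm$ be the images of these two measures under multiplication by $\delta_0$. Use them as the distributions of $\theta$ off $R$. By Lemma 4.1,

$$\int F_0\circ g_\theta\ d(\Pi_+-\Pi_-)(\theta)=2c_1\delta_0^\kappa\,DF_0+O(\delta^M),$$

both in supremum norm and in total variation. Since $DF_0=0$ on $(-\infty,0]$, we have $d_{TV}(\bar P_+,\bar P_-)=O(n^{-2})$. Since $DF_0(u_0)\ne0$, we have $|\psi_+-\psi_-|\asymp\delta^\kappa$. Lemma 4.5 completes the proof. $\square$

PROOF OF THEOREM 3.5. (i) Split the data into three equal parts, whose size we again call $n$. The condition on $r$ allows us to choose $\gamma$ with $1/(2r)<\gamma<\beta/(2\beta+d)$. Compute the fits of Proposition 4.6 from one part. Compute (2.4) from the other two, with $T_1$ in place of $T'$, $h=n^{-1/(2r)}$ and $\lambda=n^{-1/2}$.

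On the event in Proposition 4.6, and for large $n$, Theorem 3.1 applies with $B$ replaced by $B+A+2$. It bounds the conditional risk by $Kn^{-1/2}$. Since $\alpha$ is arbitrary, Markov's inequality gives the result.

For (ii) and (iii), use the design of Section 4 with $\delta=n^{-2\beta/d}$. It satisfies (A4)(i) for large $B$. Distinct cubes are at least $1/(6J)\asymp n^{-2/d}$ apart, and cubes in $R$ are at least $1/3$ away from the others. Hence (A4)(ii) holds for large $B$ whenever $|\theta|\le\delta$ on every cube.

(iii) Use the scenarios constructed for the term $\delta^\kappa$. They have $b\ge0$ off $R$ and $\theta=0$ on $R$, so that $m(x)+\sigma(x)t(x)\le0$ everywhere. Also $g_\theta(u_0)\le T$ for large $n$, and $p=1/2$ throughout. Thus (A4)(iii) holds. Since $n^{1/2}\delta^\kappa\to\infty$, Lemma 4.5 gives the assertion.

(ii) Let $F_0$ be the logistic law with $F_0(s_i)=p_i$, and let $f_0$ be its density. Put $H(s)=\{F_0(s+\delta)+F_0(s-\delta)\}/2$. There is $\vartheta=(a,b)=O(\delta^2)$ such that $F_1=H\circ g_\vartheta$ also satisfies $F_1(s_i)=p_i$. A Taylor expansion gives

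$$F_1(s)-F_0(s)=f_0(s)\Big\{\frac{\delta^2}2\,\frac{f_0'(s)}{f_0(s)}+as+b\Big\}+O(\delta^4).$$

The left side vanishes at $s_1$ and $s_2$, and $f_0'/f_0$ is not affine on $(-\infty,0)$. Hence $|F_1(u)-F_0(u)|\asymp\delta^2$ at some fixed $u<0$. For large $B$ and $n$, both laws satisfy (A4)(iv) and, by Remark 2.1, also (A1).

In the first scenario, let $F_e=F_0$ and $\theta=(0,\pm\delta)$ with equal probabilities. In the second, let $F_e=F_1$ and $g_\theta=g_\vartheta^{-1}$ everywhere. The residual has distribution function $H$ in both. Thus $\bar P_1=\bar P_2$, and this remains true when the censoring time $0$ is moved to $1$, which ensures (A4)(iii). Since $n^{1/2}\delta^2\to\infty$ for $\beta<d/8$, Lemma 4.5 gives the assertion. $\square$

## APPENDIX A

**Results needed for Theorems 3.1 and 3.2.**

PROOF OF LEMMA 4.1. The function equals

$$\int_0^1\frac{(1-v)^{r-1}}{(r-1)!}\,(as+b)^rF^{(r)}(g_{v\theta}(s))\,dv .$$

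We have $|as+b|\le|\theta|(1+|s|)\le2|\theta|(1+|g_{v\theta}(s)|)$, which gives the first bound. With $z=g_{v\theta}(s)$, the derivative of the integrand in $s$ is bounded in absolute value by

$$K|\theta|^r\{(1+|z|)^{r-1}|F^{(r)}(z)|+(1+|z|)^r|F^{(r+1)}(z)|\}.$$

Integration in $s$ gives the second bound. $\square$

PROOF OF LEMMA 4.2. The first assertion holds because the denominators in (2.1) are bounded below. Put $q(v)=\pi(z_x(v)\mid x)/\tilde\pi(z_x(v)\mid x)$ and $S_x=1-F_x$. Conditional independence of $Y$ and $C$ gives

$$E\{U(s)\mid X=x\}=\tilde F_e(s)-\tilde S_e(s)\int_{-\infty}^sq\ d(S_x/\tilde S_e).$$

For $q=1$, the right side is $F_x(s)$. We have $|q-1|\le B\rho$. With $H=S_x-\tilde S_e$, we also have

$$\tilde S_e(s)\int_{-\infty}^s|d(S_x/\tilde S_e)|\le\int_{-\infty}^s|dH|+\sup_{v\le s}|H(v)|\ \tilde S_e(s)\int_{-\infty}^s\frac{d\tilde F_e}{\tilde S_e^2}\le2\eta .$$

This proves the bias bound.

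For the last assertion, condition on which members of the second sample lie in $R$, and let $n_R$ be their number. Write $U$ as a difference of two right continuous nondecreasing functions with values in $[0,K]$. Such a function $G$ equals $\int_0^KI(G(s)\ge v)\,dv$. For fixed $v$, the integrand is the indicator of a random half line in $s$.

The Dvoretzky–Kiefer–Wolfowitz and Minkowski inequalities therefore bound the conditional mean square of the uniform distance between $\hat F_R$ and its conditional mean by $K/n_R$. That conditional mean is within $2B\eta\rho$ of $F_R$. It remains to use $E(n_R^{-1};n_R\ge1)+P(n_R=0)\le K/n$. $\square$

PROOF OF PROPOSITION 4.3. Define a polynomial in $\theta=(a,b)$ by

$$p(\theta)=\sum_{j<r}\frac{h^j}{j!}\,L\{(as+b)^jF_e^{(j)}\}.$$

Let $\mathcal V$ be the finite dimensional space of polynomials of degree less than $r$, modulo constants, with any fixed norm. The norm of $p$ in $\mathcal V$ is comparable with $[L]$. Since $|LH|\le\ell\sup|H|$, Lemma 4.1 gives

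$$|L(F_e\circ g_{h\theta})-p(\theta)|\le K\ell h^r|\theta|^r,\qquad |\theta|\le3. \tag{A.1}$$

Taking $\theta=\theta(x)/h$ and $\theta=0$, we obtain $|L(F_x-F_e)|\le K(\delta/h)([L]+\ell h^r)$. Averaging over $R$ gives the same bound for $L(F_R-F_e)$. This proves (4.2).

Write $\theta(x)=(a(x),b(x))$. Composition of affine maps gives

$$g_{\theta(x)}\circ g_{h\theta}=g_{h\theta^*},\qquad \theta^*=\theta(x)/h+(1+a(x))\,\theta ,$$

and $|\theta^*|\le3$ for $\theta\in\Theta_r$. Define

$$(\mathcal Mp)(\theta)=E\big[p\big(\theta(X)/h+(1+a(X))\theta\big)\mid X\in R\big].$$

By (A.1),

$$L\Phi[F_R]=\big((\mathcal Mp)(\theta)-(\mathcal Mp)(0)\big)_{\theta\in\Theta_r}+O(\ell h^r). \tag{A.2}$$

The operator $\mathcal M$ sends a monomial of degree $j$ to $E\{(1+a(X))^j\mid X\in R\}$ times itself, plus terms of lower degree. Its matrix on $\mathcal V$ is therefore triangular, with diagonal entries at least $2^{-r}$. All its entries are bounded, because $|\theta(X)/h|\le1$. Thus $\mathcal M$ and its inverse are bounded by constants depending only on $r$.

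By unique interpolation, the Euclidean norm of the vector on the right of (A.2) is a norm of $\mathcal Mp$ in $\mathcal V$. It is therefore comparable with $[L]$, which proves (4.1). $\square$

PROOF OF LEMMA 4.4. Suppose first that $f_y$ is nondecreasing in $y$ and bounded by $V$. For $0<\zeta\le V$, partition the line into at most $KV^2/\zeta^2$ intervals, on each of which $Pf_y$ varies by at most $\zeta^2/(2V)$. The infimum and supremum of $f_y$ over such an interval form a bracket of $L_2(P)$-size at most $\zeta$.

The same construction applies to indicators of coordinate half spaces. By the Jordan decomposition, and by taking sums and products of brackets, the bracketing numbers of $\mathcal G$ are at most $(4V/\zeta)^K$. Its bracketing integral therefore satisfies $J_{[\,]}(\epsilon)\le K\epsilon\Lambda^{1/2}$.

A class with a finite bracketing integral is Donsker [van der Vaart (1998), Theorem 19.5]. Under the stated bounds on $|g|$ and $Pg^2$, Lemma 19.36 of the same book bounds the expected supremum by $K\{J_{[\,]}(\epsilon)+M_0J_{[\,]}(\epsilon)^2\epsilon^{-2}n^{-1/2}\}$. $\square$

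## APPENDIX B

**Results needed for Theorems 3.4 and 3.5.**

PROOF OF LEMMA 4.5. The probability that two of the $2n$ covariates fall in the same cube is at most $2n^2/N\le1/100$. Given covariates in distinct cubes, the data generated by a scenario have the same conditional distribution as under $\bar P^{2n}$. Hence the data distributions of the two scenarios are within $3/100$ in total variation. The two error probabilities of any test between them add up to at least $0.97$.

The target is half the average of $N/2$ independent variables with values in $[0,1]$, so its prior variance is at most $1/N$. It therefore differs from its prior mean by $|\psi_1-\psi_2|/4$ or more with probability at most $16n/N\le0.08$. A value of $F_e$ has prior variance zero.

Suppose that an estimator violated the conclusion. The test that selects the scenario whose $\psi$ is nearer to the estimate would then have error probabilities adding up to at most $2/3+0.16<0.97$, a contradiction. $\square$

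PROOF OF PROPOSITION 4.6. All stochastic orders below are uniform over the models. Fix $T_2\in(T_1,T')$, and put

$$z^*=\max\Big\{\sup_xm(x),\ \sup_{x\in R}\big(m(x)+\sigma(x)T_2\big)\Big\}.$$

By (A4)(iii) and left continuity, $\pi(z^*)\ge1/B$. By (A4)(ii), the inequality $m+\sigma T'\ge z^*$ holds within a fixed distance of some point of the support. It then follows from (A4)(i) and (iv) that $P(Y>z^*)$ is bounded away from zero.

Let $\hat G$ be the Kaplan–Meier estimator of the distribution function $G$ of $C$. We apply the inequality of Bitouzé, Laurent and Massart (1999), with the roles of $Y$ and $C$ exchanged. For an absolute constant $K_0$, it states that

$$P\Big(n^{1/2}\sup_zP(Y>z)\,|\hat G(z)-G(z)|>t\Big)\le2.5\exp(-2t^2+K_0t).$$

Thus $\tilde\pi(z)=\max\{1-\hat G(z-),1/B\}$ is within $O_P(n^{-1/2})$ of $\pi(z)$, uniformly in $z\le z^*$. We take $\tilde F_e=0$.

With $v=n^{-1/(2\beta+d)}$, define the nondecreasing function

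$$\check F(z\mid x)=\frac{\sum_iI(|X_i-x|\le v)\,\Delta_iI(Z_i\le z)/\tilde\pi(Z_i)}{\sum_iI(|X_i-x|\le v)} .$$

For $z\le z^*$, replacing $\tilde\pi$ by $\pi$ changes this by $O_P(n^{-1/2})$. After that replacement, apply Lemma 4.4 with $\epsilon^2=Kv^d$ to the numerator and to the denominator. Together with (A4)(i), (ii) and Lemma 4.1, this gives

$$\sup_x\sup_{z\le z^*}|\check F(z\mid x)-P(Y\le z\mid X=x)|=O_P\big(v^\beta+(\log n)^{1/2}(nv^d)^{-1/2}\big)=o_P(n^{-\gamma}).$$

The error density is bounded below on fixed neighborhoods of $s_1$ and $s_2$, and both points are negative. Hence the $p_i$-quantile of $\check F(\cdot\mid x)$ estimates $m(x)+\sigma(x)s_i$ uniformly to within $o_P(n^{-\gamma})$. Solving these two linear equations gives $\check m$ and $\check\sigma$ with the same accuracy.

Finally, define $\tilde m$ and $\tilde\sigma$ by

$$z_x(s)=\check m(x)+\check\sigma(x)\{s+n^{-\gamma}(s-T/2)\}.$$

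With probability tending to one, we have for all $x$ that $|\theta(x)|\le Kn^{-\gamma}$ and

$$g_{\theta(x)}(0)\le0,\qquad g_{\theta(x)}(T)\ge T,\qquad g_{\theta(x)}(T_1)\le T_2 .$$

These inequalities imply $z_x(0)\le z^*$ and $T_x\le z_x(T)$ for all $x$, and $z_x(T_1)\le z^*$ on $R$. This establishes (A2) and (A3) in the stated form. $\square$
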